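# Near-optimality of the U learning function under arbitrary Kriging correlation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive Kriging computes a Monte Carlo failure probability by evaluating the performance function at a few of $N$ candidate samples. The most popular learning function, $U$, ignores the correlation between candidates, and many more elaborate strategies have been proposed. We bound what any of them can gain. For every centered Gaussian process prior, every input distribution and every dimension, $U$ with a stopping threshold of order $\sqrt{\ln N}$ returns the Monte Carlo estimate exactly with high probability, and its expected number of evaluations is within a factor $O((\ln N)^{5/2})$ of the Bayes optimum. The competing strategy only has to estimate the number of failures, with a mean squared error that may be as large as its number of evaluations. The same guarantee holds for every learning function that evaluates only undecided candidates. At a fixed threshold, such as the customary $U\ge2$, we prove an inequality with factor $O(\ln N)$ for all Gaussian priors and show that it is sharp. A batch version attains linear speed-up, apart from $O(\ln N)$ additional iterations. The main step shows that counting the failures in an independent sample is almost as hard as identifying them.

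**Key words**: *Reliability analysis; Kriging; Gaussian process regression; Active learning; Optimal learning strategy; Parallel enrichment*

## 1. Introduction

Reliability analysis asks for the probability that a system with performance function $g$ and input distribution $\rho$ fails. This probability and its Monte Carlo estimate are

$$P_f=\rho\{x: g(x)\le0\},\qquad P_f^{MCS}=\frac1N\sum_{i=1}^N\mathbf 1\{g(x_i)\le0\},\tag{1}$$

where the candidates $x_1,\dots,x_N$ are drawn from $\rho$. When $g$ is expensive, a Kriging surrogate is trained adaptively so that only a few evaluations are needed. The standard methods are EGRA of Bichon et al. [1] and AK-MCS of Echard et al. [2]. The latter aims to reproduce $P_f^{MCS}$, and its $U$ learning function always evaluates the candidate whose sign is least certain.

Much effort has gone into improving this choice; see the survey of Moustapha et al. [3]. Bect et al. [4] and Chevalier et al. [5] develop look-ahead criteria, and T. Zhou et al. [6] develop a multi-point look-ahead method. L. Zhou, Luo and Pan [7] ask for the theoretically optimal strategy. They show that $U$ maximizes the one-step variance reduction when the candidates are independent, and they propose a learning function and a parallel scheme that use the whole covariance matrix of the failure indicators. In their benchmark the correlation saves about 11% of the evaluations, at a large computational cost. This leaves open whether a better use of the correlation could save far more. It might do so by finding more informative points, or by arranging for classification errors to cancel in the sum (1).

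The available theory does not answer this question. Bect, Bachoc and Ginsbourger [8] prove that look-ahead strategies are consistent. Gotovos et al. [9] and Mason et al. [10] bound the cost of particular level set algorithms under observation noise, and the bounds in [10] are nearly instance-optimal for linear models. For binary answers, Dasgupta [11] shows that the analogue of $U$ is within a factor $O(\ln(1/p_{\min}))$ of optimal, where $p_{\min}$ is the least prior probability of a labeling. For a nonsingular Gaussian prior this factor is at least of order $N$. Moreover, the competitors in [10] and [11] must label the candidates, whereas reliability analysis needs only their sum.

In this paper we compare $U$ with all adaptive strategies, with no limit on their computation. Charge a strategy one unit per evaluation, plus the squared error in its estimate of the number of failures. Let $\mathcal L^*$ be the least expected charge. We prove that, for every centered Gaussian prior, $U$ with a suitable threshold has expected charge at most

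$$C(\ln N)^{5/2}(\mathcal L^*+1),\tag{2}$$

with an absolute constant $C$. Hence the correlation can save more than a polylogarithmic factor only when the tolerated variance of the failure count is much larger than the number of evaluations. To our knowledge, no earlier result compares $U$ with the Bayes-optimal strategy for general kernels.

Section 2 fixes the model and introduces an information cost of the failure pattern. Section 3 bounds the number of evaluations of $U$ by this cost. Section 4 shows that every strategy must pay this cost, up to a logarithm, and deduces the main result, Theorem 3. Section 5 treats parallel enrichment. Section 6 gives examples showing which terms and hypotheses are necessary, and Section 7 concludes.

## 2. Kriging-based reliability analysis on a candidate pool

### 2.1 Model and optimal strategy

The performance function $g$ is a jointly measurable Gaussian process on the input space, with known mean $\mu_0$ and known covariance. Its standard deviation is $\sigma_0$. No smoothness or stationarity is assumed, and the covariance may be singular. Some results use the condition

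$$|\mu_0(x)|\le\kappa\,\sigma_0(x)\quad\text{for all }x.\tag{3}$$

It holds with $\kappa=0$ for a centered prior. This includes ordinary and universal Kriging with a centered Gaussian prior, however wide, on the regression coefficients.

The pool $S=(x_1,\dots,x_N)$, $N\ge3$, consists of independent draws from $\rho$, independent of $g$. Write

$$G_i=g(x_i),\qquad B_i=\mathbf 1\{G_i\le0\},\qquad \ell=\ln(2N+1).$$

A *strategy* sees the pool and an independent random seed. It evaluates distinct candidates without noise, each choice being a measurable function of everything seen so far. It stops after $K$ evaluations and returns an estimate $\hat P_f$. Define

$$\Delta^2=N^2\,\mathrm E\big[(\hat P_f-P_f^{MCS})^2\big],\qquad \mathcal L^*=\inf\,\big(\mathrm EK+\Delta^2\big),\tag{4}$$

where the infimum is over all strategies.

Under any strategy the posterior of $G$ is Gaussian and is given by the Kriging equations (see [8]). If a candidate has posterior mean $\mu$ and standard deviation $\sigma$, put $U=|\mu|/\sigma$, with $U=\infty$ when $\sigma=0$. Its predicted label $\mathbf 1\{\mu\le0\}$ is wrong with posterior probability $\Phi(-U)$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

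### 2.2 Admissible learning strategies

Fix a threshold $\lambda\ge1$ and call a candidate *undecided* if $U<\lambda$.

**Algorithm 1.** Single-point enrichment

1. Evaluate any $n_0\ge0$ initial candidates.
2. If no candidate is undecided, return the fraction of predicted failures.
3. Otherwise evaluate an undecided candidate chosen by a learning function, and go to step 2.

AK-MCS chooses the smallest $U$, with $\lambda=2$. The rule of [7] maximizes

$$2\sum_{k}\Sigma_{ik}-\Sigma_{ii},\tag{5}$$

where $\Sigma$ is the posterior covariance matrix of $B$. Restricted to undecided candidates, this rule or any other can be used in step 3.

More generally, a strategy is **$\lambda$-admissible** if, after its $n_0$ initial evaluations, it evaluates ordered batches with the following properties. Each batch is chosen before any of its values is seen. Each member is undecided when the batch is chosen. Conditioning on the preceding members of the batch leaves at least half of that member's standard deviation. Algorithm 1 is the case of batches of size one. We write $T$ for the total number of evaluations of an admissible strategy.

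### 2.3 Information cost of the failure pattern

Entropy $H$ and mutual information $I$ are measured in nats, $h$ is the binary entropy function, and $d$ is the Hamming distance. For a random binary vector $B$, define

$$\mathcal R(B)=\min_{\hat B}\big\{I(B;\hat B)+\mathrm E\,d(B,\hat B)\big\},\tag{6}$$

where $\hat B$ ranges over binary vectors jointly distributed with $B$. This is a Lagrangian form of the rate–distortion function [12]. We write $\mathcal R(B\mid W)$ for its value under the conditional law of $B$ given $W$. Deleting coordinates cannot increase $\mathcal R$. Appendix A1 shows that

$$\mathrm E\,\mathcal R(B\mid W)\le\mathcal R(B)\le I(B;W)+\mathrm E\,\mathcal R(B\mid W),\tag{7}$$

and that, for vectors of length $N$,

$$\mathcal R(B)\le H(B)\le \ell\,\mathcal R(B)+1.\tag{8}$$

The constants $C_\lambda$ and $C_\kappa$ below depend only on their subscripts and may change from line to line.

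## 3. Learning strategies that neglect the Kriging correlation

An evaluation at an undecided candidate reveals a label that was uncertain. For a fixed threshold it therefore yields a fixed amount of information, an idea used by Freund et al. [13] to analyze query by committee. For a large threshold that amount can be as small as about $e^{-\lambda^2/2}$. The second part of the next theorem avoids this exponential loss.

***Theorem 1***. Fix any pool. Every $\lambda$-admissible strategy satisfies

$$\mathrm ET\le n_0+C_\lambda\,\mathcal R(B).\tag{9}$$

If (3) holds and $1\le\lambda\le N$, then also

$$\mathrm ET\le n_0+3+C_\kappa\,\lambda\,\ell\,\mathcal R(B).\tag{10}$$

**Proof.** Reveal the members of each batch one at a time. Let $i_s$ be the candidate evaluated at step $s$, and let $\mathcal F_s$ be generated by the seed and the first $s$ evaluations. Let $\mu_s$ and $\sigma_s$ be the mean and standard deviation of $G_{i_s}$ given $\mathcal F_{s-1}$.

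*Step 1: counting uncertain steps.* For fixed levels $t\in\mathbb R^N$, put $B^t_i=\mathbf 1\{G_i\le t_i\}$. Let $T(t,u)$ be the number of steps with $\sigma_s>0$ and $|\mu_s-t_{i_s}|\le u\sigma_s$. We claim that every strategy satisfies

$$\mathrm E\,T(t,u)\le c(u)\,\mathcal R(B^t),\qquad c(u)=\frac2\eta\ln\frac2\eta,\qquad \eta=h(\Phi(-u)).\tag{11}$$

Take a minimizer $\hat B$ in (6) for $B^t$, conditionally independent of $G$ and the seed given $B^t$. Let $A_s\in\mathcal F_{s-1}$ be the event that step $s$ occurs and is counted. Let $e_s$ be the probability, given $\mathcal F_{s-1}$, that $\hat B_{i_s}\ne B^t_{i_s}$.

On $A_s$ the label $B^t_{i_s}$ has conditional entropy at least $\eta$. By data processing and Fano's inequality, evaluation $s$ then carries conditional information at least $\eta-h(e_s)$ about $\hat B$. All evaluations together carry at most $I(B^t;\hat B)$. The chain rule and inequality (A.1) with $a=\eta/2$ give

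$$I(B^t;\hat B)\ge\sum_s\mathrm E\big[\mathbf 1_{A_s}(\eta-h(e_s))\big]\ge\frac\eta2\,\mathrm E\,T(t,u)-\ln\frac2\eta\,\sum_s\mathrm E[\mathbf 1_{A_s}e_s].$$

The evaluated candidates are distinct, so the last sum is at most $\mathrm E\,d(B^t,\hat B)$. Since $\ln(2/\eta)\ge1$, this proves (11).

*Step 2: admissible strategies.* Put $u=2\lambda+2$. Consider a batch member with mean $\bar\mu$ and standard deviation $\bar\sigma>0$ when its batch is chosen. Given the data at that time, $\mu_s$ is normal with mean $\bar\mu$ and variance at most $\bar\sigma^2$. With probability at least $2/3$, therefore,

$$|\mu_s|\le(\lambda+1)\bar\sigma\le u\sigma_s.$$

Summing over all batch members gives

$$\mathrm ET\le n_0+\tfrac32\,\mathrm E\,T(0,u).\tag{12}$$

Together with (11), this proves (9).

*Step 3: very small variances.* Now assume (3). For a step counted by $T(0,u)$, put $r_s=\sigma_s/\sigma_0(x_{i_s})\in(0,1]$. Whenever $\sigma_0(x_i)>0$, the bound on the normal density gives

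$$\mathrm P\big(|G_i|\le y\,\sigma_0(x_i)\big)\le0.8\,y.\tag{13}$$

If $ur_s\le1/N$, then with conditional probability at least $2/3$ we have $|G_{i_s}|\le(u+1)\sigma_s\le1.25\,\sigma_0(x_{i_s})/N$. By (13), the expected number of candidates that close to zero is at most one. So the expected number of these steps is at most $3/2$.

*Step 4: random levels.* Assign each remaining step to the unique $\varepsilon=2^j/N$, $1\le j\le\lceil\log_2(Nu)\rceil$, for which $\varepsilon/2<ur_s\le\varepsilon$. Fix such an $\varepsilon$. Let $G'$ be a copy of $G-\mathrm EG$, independent of everything else, and define

$$t=\varepsilon G'-\big(\sqrt{1+\varepsilon^2}-1\big)\mathrm EG.\tag{14}$$

The vector $G-t$ has the law of $\sqrt{1+\varepsilon^2}\,G$, so $B^t$ has the law of $B$. Apply (11) conditionally on $G'$ and then use the first inequality in (7). This gives

$$\mathrm E\,T(t,1)\le c(1)\,\mathcal R(B).\tag{15}$$

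Next condition on the whole run of the strategy, and take a step assigned to $\varepsilon$. The level $t_{i_s}$ is normal with standard deviation

$$v=\varepsilon\,\sigma_0(x_{i_s})\in[u\sigma_s,\,2u\sigma_s).$$

By (3), its mean is at most $\kappa v$ in absolute value. The interval $[\mu_s-\sigma_s,\mu_s+\sigma_s]$ lies in $[-2v,2v]$ and has length at least $v/u$. It therefore contains $t_{i_s}$ with probability at least $\varphi(\kappa+2)/u$, and in that case the step is counted by $T(t,1)$.

By (15), the expected number of steps assigned to $\varepsilon$ is at most $u\,c(1)\mathcal R(B)/\varphi(\kappa+2)$. There are $O(\ell)$ values of $\varepsilon$. Summing over them and using Step 3 and (12) proves (10). ∎

## 4. Learning strategies that use the Kriging correlation

The posterior variance of the failure count is the sum of all entries of $\Sigma$. Negative entries can make this sum small while many labels remain uncertain. We show that on a random pool a strategy can arrange only a limited amount of such cancellation.

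The idea is that choosing $K$ candidates uses only about $K\ln N$ bits of information about the pool. Step 2 below is in the spirit of the lower bounds for the Gap-Hamming problem of Chakrabarti and Regev [14] and Sherstov [15], which show that inner products cannot be small throughout a large product set.

***Theorem 2***. For every Gaussian prior, every input distribution and every strategy,

$$\mathrm E\,\mathcal R(B\mid S)\le24\big[(\mathrm EK+2)\,\ell+\Delta^2\big].\tag{16}$$

**Proof.** Draw $2N$ independent points from $\rho$. Independently draw $b\in\{0,1\}^{2N}$ uniformly among the vectors with $N$ ones, and run the strategy on the points with $b_i=1$. This reproduces the original experiment.

Until the last paragraph of the proof, condition on the $2N$ points and on the seed. Thus $\mathrm EK$ and $\Delta^2$ denote conditional values. The vectors $G$ and $B$ now have length $2N$, they are independent of $b$, and the failure count is $b^TB$.

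*Step 1: the transcript.* Let $A$ be the sequence of evaluated indices, and let $\tau=(A,G_A)$. Fix $b$ and a sequence $a$. Whether the strategy evaluates exactly $a$ and then stops depends on $G$ only through $G_a$. Hence the joint law of $(b,A,G)$ has the form

$$\mathrm P(b)\,\chi(b,a,G_a)\,\mathrm P(dG)$$

for an indicator function $\chi$. It follows that $b$ and $G$ are independent given $\tau$, and that on $\{A=a\}$ the conditional law of $G$ is its ordinary conditional law given $G_a$.

There are at most $(2N)^k$ sequences of length $k$, so

$$\sum_a(2N+1)^{-|a|-1}\le1.\tag{17}$$

Gibbs' inequality then gives $H(A)\le(\mathrm EK+1)\ell$. Since $A$ is a function of $(b,G)$, the two independence statements give

$$H(b\mid\tau)=H(b\mid A,G)=H(b)-H(A\mid G).$$

Also $H(b)=\ln\binom{2N}N\ge2N\ln2-\ell$. Therefore

$$2N\ln2-H(b\mid\tau)\le(\mathrm EK+2)\,\ell.\tag{18}$$

*Step 2: the effective rank of the indicator covariance.* Put

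$$\Sigma=\operatorname{Cov}(B\mid\tau),\qquad M=4\operatorname{Cov}(b\mid\tau).$$

The estimate is a function of $(b,\tau)$, and given $(b,\tau)$ the count has variance $b^T\Sigma b$. Hence

$$\Delta^2\ge\mathrm E[b^T\Sigma b]\ge\tfrac14\,\mathrm E\operatorname{tr}(\Sigma M).\tag{19}$$

Let $M=\Lambda\Lambda^T$ be the Cholesky factorization obtained by Gram–Schmidt. Then $\Lambda_{ii}\ge0$, and $\Lambda_{ii}^2$ is the residual variance, given $\tau$, of the best affine prediction of $2b_i$ from $b_1,\dots,b_{i-1}$. Every row of $\Lambda$ has norm at most one.

Let $p_i=\mathrm P(b_i=1\mid b_1,\dots,b_{i-1},\tau)$. An affine prediction is no better than the conditional mean, so $\Lambda_{ii}^2\ge\mathrm E[4p_i(1-p_i)\mid\tau]$. Pinsker's inequality gives

$$1-\Lambda_{ii}\le1-\Lambda_{ii}^2\le\mathrm E[(2p_i-1)^2\mid\tau]\le2\,\mathrm E[\ln2-h(p_i)\mid\tau].$$

By the chain rule and (18), the Frobenius distance from $\Lambda$ to the identity satisfies

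$$\mathrm E\|\mathrm{Id}-\Lambda\|_F^2\le2\sum_i\mathrm E(1-\Lambda_{ii})\le4(\mathrm EK+2)\,\ell.\tag{20}$$

Define $\Psi=\Sigma(\Sigma+\mathrm{Id})^{-1}$ and the effective rank $D(\Sigma)=\operatorname{tr}\Psi$. Since $0\preceq\Psi\preceq\Sigma$ and $\Psi\preceq\mathrm{Id}$,

$$D(\Sigma)=\big\|\Psi^{1/2}\Lambda+\Psi^{1/2}(\mathrm{Id}-\Lambda)\big\|_F^2\le2\operatorname{tr}(\Sigma M)+2\|\mathrm{Id}-\Lambda\|_F^2.$$

With (19) and (20), we obtain

$$\mathrm E\,D(\Sigma)\le8\big[(\mathrm EK+2)\,\ell+\Delta^2\big].\tag{21}$$

*Step 3: the information cost.* Appendix A2 shows that a binary vector with covariance $\Sigma$ has information cost at most $(2+\ln2)D(\Sigma)$. Appendix A3, the only part of this proof that uses Gaussianity, shows that $I(B;\tau)\le(2\,\mathrm EK+1)\ell$. The second inequality in (7) now gives

$$\mathcal R(B)\le(2\,\mathrm EK+1)\ell+(2+\ln2)\,\mathrm E\,D(\Sigma)\le24\big[(\mathrm EK+2)\,\ell+\Delta^2\big].$$

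Finally, delete the last $N$ coordinates of $B$ and average over the points and the seed. The first $N$ points have the law of $S$, so (16) follows. ∎

***Theorem 3***. Consider any Gaussian prior and any input distribution. Let $T$ be the number of evaluations of a $\lambda$-admissible strategy, and let $K$ and $\Delta^2$ belong to any other strategy. Then

$$\mathrm ET\le n_0+C_\lambda\big[(\mathrm EK+2)\,\ell+\Delta^2\big].\tag{22}$$

If (3) holds and $1\le\lambda\le N$, then

$$\mathrm ET\le n_0+C_\kappa\,\lambda\,\ell\,\big[(\mathrm EK+2)\,\ell+\Delta^2\big].\tag{23}$$

In particular, assume (3) and run Algorithm 1 with $\lambda=\sqrt{6\ln N}$, using $U$ or any other learning function. It returns $P_f^{MCS}$ exactly with probability at least $1-N^{-2}$, and its estimate $\hat P_f$ satisfies

$$\mathcal L^*\le\mathrm ET+N^2\,\mathrm E\big[(\hat P_f-P_f^{MCS})^2\big]\le n_0+C_\kappa\,\ell^{5/2}(\mathcal L^*+1).\tag{24}$$

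**Proof.** Average Theorem 1 over the pool and apply Theorem 2 to get (22) and (23). For $\lambda=\sqrt{6\ln N}$ we have $\Phi(-\lambda)\le N^{-3}$. So when Algorithm 1 stops, the probability that any label is wrong is at most $N^{-2}$, and the error term in (24) is at most one. Taking the infimum over competing strategies in (23) gives (24). ∎

The optimal cost is therefore determined, up to logarithms, by the entropy of the failure pattern.

***Lemma 1***. Assume (3), and let $\bar H=H(B\mid S)$. There is an absolute constant $c>0$ such that

$$c\,\bar H/\ell^2\le\mathcal L^*+1\le C_\kappa\,\ell^{3/2}(\bar H+1).\tag{25}$$

**Proof.** The first inequality follows from (8) and (16). For the second, apply (10) and (8) to Algorithm 1 with $n_0=0$ and $\lambda=\sqrt{6\ln N}$. ∎

***Remark***. The proofs give three extensions.

1. The competitor may also evaluate $g$ at any of $N'$ further sites fixed in advance, such as a fine grid. This only enlarges the alphabet in (17), so Theorem 2 holds with $\ell=\ln(2N+N'+1)$.
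2. Suppose that the competitor must output all labels and makes $e$ errors on average. Then (7) and Appendix A3 give $\mathcal R(B)\le(2\,\mathrm EK+1)\ell+e$ on every fixed pool. This covers the Latin hypercube pools of [7], for which we do not claim Theorem 2.
3. Suppose that a hyperparameter $\vartheta$ has a prior on $m$ values. Call a candidate undecided if its posterior misclassification probability exceeds $\Phi(-\lambda)$. Step 1 of Theorem 1 uses only a lower bound on the entropy of the revealed label, and $I(B;\vartheta)\le\ln m$. Applying Theorem 2 given $\vartheta$ shows that Algorithm 1 satisfies (22) with the extra term $C_\lambda\ln m$.

## 5. Enrichment with multiple samples

Zhou, Luo and Pan [7] observe that the benefit of additional processors eventually levels off, and they leave the choice of batch size open. The following scheme uses at most $N_{para}$ processors and closes a batch by itself. Limiting the decrease of the variance within a batch is an idea from Desautels et al. [16].

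**Algorithm 2.** Parallel enrichment

1. Evaluate any $n_0$ initial candidates, and declare all candidates active.
2. Permanently deactivate each active candidate with $U\ge\lambda$, recording its predicted label. If none remains active, return the fraction of recorded failures.
3. Start an empty batch. Call an active candidate eligible if conditioning on the batch leaves more than half of its current standard deviation. Add eligible candidates one at a time, using any learning function, until the batch has $N_{para}$ members or none is eligible.
4. Evaluate the batch in parallel and go to step 2.

Kriging variances do not depend on the unseen values, so step 3 requires no estimate of the future matrix $\Sigma$.

***Theorem 4***. Algorithm 2 is $\lambda$-admissible, and each recorded label is wrong with probability at most $\Phi(-\lambda)$. For every Gaussian prior, the number $N_{ite}$ of batches after the initial design satisfies

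$$\mathrm EN_{ite}\le\frac{\mathrm ET-n_0}{N_{para}}+\log_2\big(N(\lambda+1)\big)+4.\tag{26}$$

**Proof.** The first two statements hold by construction. At most $(T-n_0)/N_{para}$ batches are full. Call the other batches short, and let $N_{sh}$ be their number. A short batch at least halves the standard deviation of every active candidate.

Suppose that $N_{sh}>j$. When the $(j+1)$-th short batch is chosen, its first member $i$ has been active throughout. It therefore has $0<\sigma\le2^{-j}\sigma_0(x_i)$ and $|\mu|<\lambda\sigma$. Given the data at that time, with probability at least $2/3$,

$$|G_i|\le(\lambda+1)2^{-j}\sigma_0(x_i).$$

By (13) and a union bound, $\mathrm P(N_{sh}>j)\le\min\{1,\,1.2N(\lambda+1)2^{-j}\}$. Summing over $j\ge0$ proves (26). ∎

The bounds of Theorem 3 do not involve $N_{para}$. So the guaranteed number of iterations decreases in proportion to $1/N_{para}$ until it reaches order $\ln N$.

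For a comparison at equal hardware, assume (3) and take $\lambda=\sqrt{6\ln N}$. Suppose that some strategy uses $R$ batches of size at most $N_{para}$ and has $\Delta^2\le N_{para}\,\mathrm ER$. Then (23) and (26) give

$$\mathrm EN_{ite}\le C_\kappa\,\ell^{5/2}(\mathrm ER+1).\tag{27}$$

## 6. Investigation of extremal examples

### 6.1 A logarithmic loss is unavoidable

In the first example, $U$ learns the same variables repeatedly at increasing precision, although each could be learned exactly with one evaluation.

***Theorem 5***. Let $N$ be sufficiently large and $1/\ln N\le\varepsilon\le1$. Put

$$\theta=\varepsilon/100,\qquad J=\left\lfloor\frac{\ln N}{2\ln(1/\theta)}\right\rfloor.$$

There are an input distribution and a Gaussian prior satisfying (3) with $\kappa=2$ such that:

- some strategy has $K\le2J$ and $\Delta^2\le3\varepsilon J^2$;
- $U$, with $n_0=0$ and any $\lambda\ge1$, has $\mathrm ET\ge J^2/20$.

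**Proof.** Note that $J\le\ln N$, that $\theta^J\ge N^{-1/2}$, and that $J\to\infty$ uniformly in $\varepsilon$.

*The model.* The input space consists of atoms $o_1,\dots,o_J$ and $z_1,\dots,z_J$, together with a copy $F_{jk}$ of the interval $[J,2J]$ for each $1\le j<J$ and $1\le k\le J$. With independent standard normal variables $Y_j,Z_k,W_{jk}$, define

$$g(o_j)=Y_j+\frac14+\frac j{4J},\qquad g(z_k)=JY_J+Z_k-J,$$

$$g(x)=V_{jk}-x\ \text{ on }F_{jk},\qquad V_{jk}=JY_j+Z_k+\theta^jW_{jk}.\tag{28}$$

Condition (3) holds with $\kappa=2$. Give $F_{jk}$ the density $\varepsilon/(N\theta^j)$. These intervals have total mass at most $J^3N^{-1/2}\le1/2$. Share the remaining mass equally among the atoms. The event $\Omega_0$ that every atom appears in the pool has probability at least $1-2Je^{-N/(4J)}\ge1-N^{-3}$.

*The competitor.* Evaluate once each atom that appears, and return the posterior mean. On $\Omega_0$ this reveals every $Y_j$ and $Z_k$, after which the failure counts in different $F_{jk}$ are independent.

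Let $n_{jk}$ be the number of pool points of $F_{jk}$ between $V_{jk}$ and $JY_j+Z_k$. The expected posterior variance of the count in $F_{jk}$, on $\Omega_0$, is at most $\mathrm En_{jk}^2$. Given $g$, the variable $n_{jk}$ is binomial with mean at most $\varepsilon|W_{jk}|$, so $\mathrm En_{jk}^2\le2\varepsilon$. Hence $\Delta^2\le2\varepsilon J^2+1/N\le3\varepsilon J^2$.

*The order chosen by $U$.* Let level $j$ consist of the points whose value involves $Y_j$. Let $\Omega_1$ be the event that the posterior means of all $Z_k$ stay in $[-J/4,J/4]$ throughout the run. Doob's inequality gives $\mathrm P(\Omega_1)\ge1-16/J$.

Until a point of level $j$ is evaluated, $U(o_j)=\frac14+\frac j{4J}\le\frac12$. During that time, on $\Omega_1$, every other point of level $j$ has $U\ge(3J/4)/\sqrt{J^2+2}>\frac12$. So on $\Omega_0\cap\Omega_1$ all levels are entered, in increasing order, and level $j$ is entered at $o_j$.

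*The cost of each level.* Fix $j<J$ and $k$. Let $\mathcal E$ be the event that the run reaches a moment at which:

- $o_{j+1}$ is about to be evaluated, and no level above $j$ has been entered;
- $o_j$ has been evaluated, and $Y_j\in[5/4,7/4]$;
- no point of $F_{jk}$ has been evaluated.

Let $\mu$ and $\sigma$ be the posterior mean and standard deviation of $V_{jk}$ at that moment. Given all the $Y$'s, the data concern $Z_k$ only through $Z_k+\theta^iW_{ik}$ with $1\le i<j$. Therefore

$$\sigma^2\ge\Big(\sum_{i=0}^{j-1}\theta^{-2i}\Big)^{-1}\ge\tfrac14\,\theta^{2(j-1)}.$$

The smallest value of $U$ is $U(o_{j+1})>1/4$, so no pool point of $F_{jk}$ lies within $\sigma/4$ of $\mu$. With conditional probability at least $1/11$ we have $|V_{jk}-\mu|\le\sigma/8$. Hence $\mathrm P(\mathcal E)\le11\,\mathrm P(\mathcal E')$, where $\mathcal E'$ is the event that $Y_j\in[5/4,7/4]$ and no pool point of $F_{jk}$ lies within $\theta^{j-1}/16$ of $V_{jk}$.

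Because the pool is independent of $g$,

$$\mathrm P(\mathcal E')\le\mathrm P\big(|Z_k+\theta^jW_{jk}|>J/4-1\big)+e^{-\varepsilon/(8\theta)}=o(1)+e^{-12.5}.$$

So $U$ evaluates a point of $F_{jk}$ with probability at least

$$\Phi(7/4)-\Phi(5/4)-11e^{-12.5}-o(1)\ge0.06.$$

Summing over $j$ and $k$ gives $\mathrm ET\ge0.06\,J(J-1)\ge J^2/20$. ∎

***Remark***. Suppose that $U$ satisfied $\mathrm ET\le\alpha_N(\mathrm EK+2)+\beta\Delta^2$ for all priors and competitors, with a constant $\beta\ge1$. Taking $\varepsilon=1/(120\beta)$ forces $\alpha_N\ge J/120$, which is of order $\ln N$. Thus the logarithm in (22) is sharp.

Taking $\varepsilon=1/\ln N$ gives $\mathcal L^*\le5J$. The worst-case factor in (24) for $\kappa=2$ therefore lies between the orders $\ln N/\ln\ln N$ and $(\ln N)^{5/2}$.

### 6.2 Cases in which the correlation matters

Put mass $1/2$ on one site, and spread the rest uniformly over $N^3$ other sites. Give the sites independent Gaussian values, with failure probability $p/2$ at the heavy site and $p\le1/4$ elsewhere. Evaluating only the heavy site gives $K\le1$ and $\Delta^2\le Np$.

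With probability tending to one, between $N/3$ and $2N/3$ candidates lie at the heavy site and no other site is repeated. Rule (5) then evaluates the heavy site first. If $\Phi(-\lambda)<p$, the $U$ function first evaluates all the other candidates, of which there are at least $N/3$.

For $p=1/4$, this shows that the term $\Delta^2$ in (22) and (23) cannot be replaced by one of smaller order. For $p=1/N$ we have $\mathcal L^*\le2$, so condition (3) cannot be dropped from (24).

Some assumption on the pool is also necessary. Suppose that it consists of $N/2$ independent pairs, each with opposite centered Gaussian values. The failure count is then known without any evaluation, whereas $U$ makes $N/2$.

## 7. Conclusion

The optimality of $U$ for independent candidates survives arbitrary Kriging correlation, up to logarithmic factors. For every centered Gaussian prior, any learning function restricted to undecided candidates computes the Monte Carlo failure probability at nearly the Bayes-optimal cost. Up to logarithms, that cost is the entropy of the failure pattern, and it can be attained in $O(\ln N)$ parallel iterations. Larger gains from the correlation are possible only when the tolerated variance of the failure count far exceeds the number of evaluations.

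The results are averages under a correctly specified prior with exact evaluations, and their constants are too large to rank learning functions on a particular benchmark. The exact power of the logarithm in (24) remains open, as does the effect of estimating hyperparameters by maximum likelihood.

## Appendix

### A1. Properties of the information cost

Gibbs' inequality, applied with the Bernoulli law of parameter $a/(1+a)$, gives

$$h(e)\le\ln(1+a)+e\ln(1/a)\le a+e\ln(1/a),\qquad 0<a\le1.\tag{A.1}$$

The minimum in (6) is that of a continuous function on a compact set of channels. It is attained, and a minimizer can be chosen measurably in the law of $B$.

For the first inequality in (7), take a minimizer $\hat B$ that is independent of $W$ given $B$. Then

$$I(B;\hat B\mid W)=H(\hat B\mid W)-H(\hat B\mid B)\le I(B;\hat B).$$

For the second, generate $\hat B$ by an optimal channel for the conditional law given $W$, and use $I(B;\hat B)\le I(B;W)+I(B;\hat B\mid W)$.

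The first inequality in (8) follows from the choice $\hat B=B$. For the second, apply (A.1) with $a=1/N$ to Fano's bound

$$H(B)\le I(B;\hat B)+\sum_ih\big(\mathrm P(B_i\ne\hat B_i)\big).$$

### A2. From effective rank to information cost

Let $B$ be a binary vector with covariance $\Sigma$. We show that

$$\mathcal R(B)\le(2+\ln2)\,D(\Sigma).\tag{A.2}$$

For a set $\Pi$ of coordinates, let $v_i(\Pi)$ be the residual variance of the best affine prediction of $B_i$ from $B_\Pi$. Let $\hat B_i$ be the more probable value of $B_i$ given $B_\Pi$. Since $\min(p,1-p)\le2p(1-p)$, this prediction is wrong with probability at most $2v_i(\Pi)$. Hence

$$\mathcal R(B)\le|\Pi|\ln2+2\sum_{i\notin\Pi}v_i(\Pi).\tag{A.3}$$

We average over $\Pi$ by the volume sampling argument of Deshpande et al. [17]. Give $\Pi$ the weight $w_\Pi=\det\Sigma_\Pi/\det(\mathrm{Id}+\Sigma)$, where $\Sigma_\Pi$ is the principal submatrix. The identity

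$$\det(\mathrm{Id}+z\Sigma)=\sum_\Pi z^{|\Pi|}\det\Sigma_\Pi$$

and its derivative at $z=1$ give $\sum w_\Pi=1$ and $\sum w_\Pi|\Pi|=D(\Sigma)$. Also $w_\Pi\,v_i(\Pi)=w_{\Pi\cup\{i\}}$ for $i\notin\Pi$, so

$$\sum_\Pi w_\Pi\sum_{i\notin\Pi}v_i(\Pi)=\sum_\Pi w_\Pi|\Pi|=D(\Sigma).$$

Averaging (A.3) proves (A.2).

### A3. Information in Gaussian evaluations

We use the notation and conditioning of the proof of Theorem 2, and show that

$$I(B;\tau)\le(2\,\mathrm EK+1)\,\ell.\tag{A.4}$$

Put $q(z)=\mathrm P(B=z)$. For a fixed sequence $a$, put

$$q_a(z)=\mathrm P(B=z\mid G_a),\qquad Q_a=q_a(B)/q(B).$$

We first bound $\mathrm EQ_a$. Write $G=m+G^\perp$, where $m=\mathrm E[G\mid G_a]$ and $G^\perp$ is independent of $G_a$. Let $r_z=\mathrm P(B=z\mid G^\perp)$, so that $\mathrm E[r_z\mid G_a]=q(z)$. With the convention $0/0=0$, the Cauchy–Schwarz inequality gives

$$q_a(z)^2\le q(z)\,\mathrm E\big[\mathbf 1\{B=z\}/r_z\,\big|\,G_a\big].$$

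Taking expectations and summing over the $z$ with $q(z)>0$,

$$\mathrm EQ_a=\sum_z\frac{\mathrm E[q_a(z)^2]}{q(z)}\le\mathrm E\,\#\{z:r_z>0\}.$$

The vector $m$ has a density on an affine space of dimension $k\le|a|$. For fixed $G^\perp$, each function $m_i+G_i^\perp$ on this space is either constant or vanishes on a hyperplane. So the number of patterns with $r_z>0$ is at most the number of regions cut out by $2N$ hyperplanes in dimension $k$. That number is at most $\sum_{j\le k}\binom{2N}j\le(2N+1)^k$. Thus $\mathrm EQ_a\le(2N+1)^{|a|}$.

By Step 1 of Theorem 2, $I(B;\tau)=\mathrm E\ln Q_A$. By (17),

$$\mathrm E\big[Q_A\,(2N+1)^{-2K-1}\big]\le\sum_a(2N+1)^{-2|a|-1}\,\mathrm EQ_a\le1.$$

Jensen's inequality now gives (A.4).
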